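# On the convergence of the block-coordinate incremental gradient method without growth conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known convergence theorems for incremental and block-coordinate incremental gradient methods on nonconvex sums need more than Lipschitz gradients. They also assume a growth bound on the component gradients, lower bounds on the components, or bounded iterates. We show that none of these is needed when the stepsizes are nonsummable and $o(k^{-1/2})$. For nonincreasing stepsizes this condition is also necessary. More generally, for each growth exponent $\theta\in[0,1]$ of the component gradients, we determine exactly which positive stepsize sequences guarantee convergence. We also show that, without a growth bound, the number of cycles needed to reach an $\epsilon$-stationary point with small stepsizes is of exact order $\epsilon^{-4}$.

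**Keywords** Incremental gradient · Block-coordinate decomposition · Gradient methods with errors · Hardy inequality

## 1 Introduction

This paper concerns the block-coordinate incremental gradient (BIG) method of Palagi and Seccia (2021) for the problem

$$\underset{\mathbf w\in\mathbf R^n}{\text{minimize}}\quad f(\mathbf w)=\sum_{h=1}^H f_h(\mathbf w),\tag{1}$$

where the components are differentiable, possibly nonconvex, and satisfy

$$\|\nabla f_h(\mathbf w)-\nabla f_h(\mathbf w')\|\le M\|\mathbf w-\mathbf w'\|\qquad\forall\,\mathbf w,\mathbf w'\in\mathbf R^n.\tag{2}$$

Each update of BIG uses one component and changes one block of variables. With a single block it is the incremental gradient (IG) method.

The classical theorem for IG is due to Bertsekas and Tsitsiklis (2000), and Palagi and Seccia (2021) extended it to BIG. Besides (2), both results assume

$$\|\nabla f_h(\mathbf w)\|\le a+b\|\nabla f(\mathbf w)\|\qquad\forall\,\mathbf w\in\mathbf R^n,\tag{3}$$

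and use stepsizes with

$$\sum_k\alpha_k=\infty,\qquad\sum_k\alpha_k^2<\infty.\tag{4}$$

Palagi and Seccia point out that (3) is the restrictive hypothesis. It forbids large component gradients that cancel in the sum.

Later work relaxed the stepsize rule but kept a hypothesis of this kind. Mishchenko et al. (2020) and Nguyen et al. (2021) obtained rates under variance bounds. Li et al. (2023) proved that the gradients tend to zero when $\sum_k\alpha_k^3<\infty$, provided every component is bounded below. Growth conditions also appear in recent work on related shuffling methods (Huang et al. 2026; Mordukhovich and Pérez-Aros 2026); see Emmanouilidis (2026) for a survey. For independently sampled gradients, noise that grows linearly with the iterate is known as the Blum–Gladyshev condition. It has been treated by anchoring or normalizing the method (Alacaoglu et al. 2025; Fazla et al. 2026; Upadhyay et al. 2026). Those analyses use unbiased estimates, which an incremental cycle does not provide.

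We study the unmodified method and prove the following.

- Condition (3) can be deleted if $\sum_k\alpha_k=\infty$ and $\sqrt k\,\alpha_k\to0$. This covers every nonincreasing sequence satisfying (4). No lower bound on $f$ or on the $f_h$ is needed, and the order of the updates may change arbitrarily between cycles.
- For nonincreasing stepsizes this condition is necessary. For general stepsizes, (4) alone does not suffice.
- Both facts follow from our main result, Theorem 1. It gives a necessary and sufficient condition on an arbitrary positive stepsize sequence when the component gradients may grow like $\|\mathbf w\|^\theta$. The case $\theta=1$ assumes only (2). The case $\theta=0$ contains the convergence theorems of Bertsekas and Tsitsiklis, of Palagi and Seccia, and of Li et al. recalled in Sect. 2.
- Under (2), with $f$ bounded below, $O(\epsilon^{-4})$ cycles produce a gradient of norm at most $\epsilon$. For the cyclic order, no rule for choosing small stepsizes improves this exponent.

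Several of our tools are borrowed. Grouping iterations by elapsed time is standard in stochastic approximation; see Qiu et al. (2024). Lemma 1 is a weighted Hardy inequality (Muckenhoupt 1972) in dyadic form (Grosse-Erdmann 1998). The second-order expansion of a cycle used in Lemma 3 is well known (Smith et al. 2021; Nguyen et al. 2026). Patel and Berahas (2024) build objectives along a trajectory to defeat given stepsizes, for gradient descent without a global Lipschitz constant.

Section 2 recalls the closest results and extends the theory of gradient methods with errors. Section 3 contains the results on BIG. Section 4 discusses their scope and Sect. 5 concludes. The two longer proofs are in the Appendix.

**Notation.** Vectors are in boldface, $\|\cdot\|$ is the Euclidean norm, $x_+=\max\{x,0\}$ and $0^0=1$. The sets $\ell_1,\dots,\ell_L$ form a partition of $\{1,\dots,n\}$. The vector $[\mathbf w]_\ell\in\mathbf R^n$ agrees with $\mathbf w$ on $\ell$ and vanishes elsewhere. Stepsizes $\alpha_k$, $k\ge0$, are positive, and $t_k=\sum_{i<k}\alpha_i$.

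## 2 Background on gradient methods with errors

The conclusion we seek for a sequence $\{\mathbf w^k\}$ is:

$$\text{either } f(\mathbf w^k)\to-\infty,\ \text{ or } f(\mathbf w^k)\text{ has a finite limit and }\nabla f(\mathbf w^k)\to0.\tag{P}$$

It implies that every accumulation point is stationary. The two closest results are quoted for comparison only.

**Proposition 1** (Bertsekas and Tsitsiklis 2000, Proposition 2; Palagi and Seccia 2021, Proposition 4). *Under (2), (3) and (4), the iterates of IG and of BIG satisfy (P).*

**Proposition 2** (Li et al. 2023, Proposition 3.3). *Assume (2) and let every $f_h$ be bounded below. If $\alpha_k\le1/(\sqrt2HM)$, $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^3<\infty$, then IG with any order in each cycle satisfies the second alternative of (P).*

In both results the error of a cycle is controlled through $\nabla f$ or $f$. Under (2) alone, the error is only bounded by a multiple of $\alpha_k(1+\|\mathbf w^k\|)$. We exploit the fact that travelling far consumes a definite amount of descent. A Hardy inequality then determines when this descent outweighs the larger errors.

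### 2.1 The stepsize condition

Suppose that $\sum_k\alpha_k=\infty$. For $m\ge1$ define the *window* $I_m$ and two sums over it:

$$I_m=\{k: m-1\le t_k<m\},\qquad \tau_m=\sum_{k\in I_m}\alpha_k,\qquad\beta_m=\sum_{k\in I_m}\alpha_k^2.$$

If $\alpha_k\to0$, then $\tau_m\to1$. Fix $\theta\in[0,1]$. For $r,J\ge1$ put $D_r=\{m:2^{r-1}<m\le2^r\}$ and

$$B_r=2^{r\theta}\sum_{m\in D_r}\beta_m^2,\qquad 
N_J=\begin{cases}\Big(\sum_{r\ge J}B_r^{1/(1-\theta)}\Big)^{1-\theta}&\text{if }\theta<1,\\[1mm] \sup_{r\ge J}B_r&\text{if }\theta=1.\end{cases}$$

Our stepsize condition is

$$\sum_k\alpha_k=\infty\qquad\text{and}\qquad\lim_{J\to\infty}N_J=0.\tag{$S_\theta$}$$

Its second part says that $\sum_rB_r^{1/(1-\theta)}<\infty$ if $\theta<1$, and that $B_r\to0$ if $\theta=1$. Since $m^\theta\beta_m^2\le B_r$ on $D_r$ and $\sum_{m\ge2}\beta_m^2=\sum_r2^{-r\theta}B_r$, condition $(S_\theta)$ implies

$$m^\theta\beta_m^2\to0,\qquad\sum_m\beta_m^2<\infty,\qquad\alpha_k\to0.\tag{5}$$

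**Lemma 1.** *If $m_1\ge m_0>2^{J-1}$ and $s_{m_0},\dots,s_{m_1}\ge0$, then*

$$\sum_{m=m_0}^{m_1}\beta_m^2\Big(\sum_{i=m_0}^ms_i\Big)^{2\theta}\le12N_J\Big(1+\sum_{i=m_0}^{m_1}s_i^2\Big).$$

*Proof.* Extend $s_i$ by zero. Put

$$p_r=\Big(\sum_{i\in D_r}s_i^2\Big)^{1/2},\qquad \hat p_r=\sum_{l\le r}2^{-(r-l)/2}p_l.$$

By the Cauchy–Schwarz inequality, $\sum_{i\le m}s_i\le2^{r/2}\hat p_r$ for $m\in D_r$. By Young's convolution inequality,

$$\sum_r\hat p_r^2\le(1-2^{-1/2})^{-2}\sum_rp_r^2\le12\sum_is_i^2.$$

The left side of the claim is at most $\sum_{r\ge J}B_r\hat p_r^{2\theta}$. Hölder's inequality bounds this by $N_J(12\sum_is_i^2)^\theta$, and the claim follows. □

### 2.2 Errors that grow with the iterate

**Proposition 3.** *Let $\nabla f$ and $G:\mathbf R^n\to[0,\infty)$ be $\mu$-Lipschitz. Assume that, for some constant $C$ and all $\mathbf w$,*

$$G(\mathbf w)\le C\Big((1+\|\mathbf w\|)^\theta+\|\nabla f(\mathbf w)\|+\sqrt{f(\mathbf w)_+}\Big).\tag{6}$$

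*Suppose that $(S_\theta)$ holds and that, for all large $k$,*

$$\mathbf w^{k+1}=\mathbf w^k-\alpha_k\big(\nabla f(\mathbf w^k)+\mathbf e^k\big),\qquad\|\mathbf e^k\|\le2\mu\alpha_kG(\mathbf w^k).\tag{7}$$

*Then (P) holds. In its second alternative, $\sum_k\alpha_k\|\nabla f(\mathbf w^k)\|^2<\infty$.*

The proof is in Appendix A.

## 3 The block-coordinate incremental gradient method

We allow each cycle to visit the component–block pairs in any order.

> **Algorithm 1** (BIG). Given $\mathbf w^0$, for $k=0,1,\dots$:
>
> 1. List the $HL$ pairs $(h,j)$ in some order $(h_1,j_1),\dots,(h_{HL},j_{HL})$, and set $\mathbf y_0=\mathbf w^k$.
> 2. For $i=1,\dots,HL$, set $\mathbf y_i=\mathbf y_{i-1}-\alpha_k[\nabla f_{h_i}(\mathbf y_{i-1})]_{\ell_{j_i}}$.
> 3. Set $\mathbf w^{k+1}=\mathbf y_{HL}$.

The lexicographic order, which we call *cyclic*, gives the method of Palagi and Seccia (2021). The case $L=1$ includes IG and every realization of random reshuffling. Put

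$$\mu=HLM,\qquad G(\mathbf w)=\sum_{h=1}^H\sum_{j=1}^L\big\|[\nabla f_h(\mathbf w)]_{\ell_j}\big\|.$$

Under (2), both $\nabla f$ and $G$ are $\mu$-Lipschitz. The next estimate is the usual reduction to a gradient method with errors.

**Lemma 2.** *Under (2), every cycle with $\mu\alpha_k\le1/2$ satisfies (7).*

*Proof.* Let $d=\max_i\|\mathbf y_i-\mathbf w^k\|$. Then $d\le\alpha_k(G(\mathbf w^k)+\mu d)$, so $d\le2\alpha_kG(\mathbf w^k)$. The error is

$$\mathbf e^k=\sum_i[\nabla f_{h_i}(\mathbf y_{i-1})-\nabla f_{h_i}(\mathbf w^k)]_{\ell_{j_i}},$$

and its norm is at most $\mu d$. □

### 3.1 Convergence of BIG with diminishing stepsize

Consider the condition that, for some $a,b,c\ge0$ and all $h$ and $\mathbf w$,

$$\|\nabla f_h(\mathbf w)\|\le a(1+\|\mathbf w\|)^\theta+b\|\nabla f(\mathbf w)\|+c\sqrt{f(\mathbf w)_+}.\tag{$G_\theta$}$$

**Condition $(G_1)$ follows from (2), so it is no restriction.** Condition $(G_0)$ follows from (3). It also holds under (2) when all components are bounded below, since then

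$$\|\nabla f_h\|^2\le2M(f_h-\inf f_h)\le2M\Big(f-\sum_i\inf f_i\Big).$$

**Theorem 1** (Convergence of BIG: exact stepsize condition). *Let $\theta\in[0,1]$ and let $\{\alpha_k\}$ be any positive sequence.*

*(i) If $(S_\theta)$ holds, then BIG satisfies (P) on every problem satisfying (2) and $(G_\theta)$, for every partition, starting point and choice of orders.*

*(ii) Suppose that $(S_\theta)$ fails. For every $n\ge1$, $H\ge3$ and every partition, there are a problem satisfying (2) and $(G_\theta)$ and a starting point for which cyclic BIG violates (P).*

*(iii) If in (ii) we have $\sum_k\alpha_k=\infty$ and $\alpha_k\to0$, the problem can be chosen so that $f$ is bounded, $b=c=0$, $f(\mathbf w^k)$ has no limit, and $\limsup_k\|\nabla f(\mathbf w^k)\|\ge1$.*

*Proof of (i).* By (5) and Lemma 2, relation (7) holds for all large $k$. Summing $(G_\theta)$ over the pairs $(h,j)$ gives (6). Apply Proposition 3. □

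Parts (ii) and (iii) are proved in Sect. 3.2. We first make the condition explicit.

**Corollary 1** (No growth condition). *Let $\sum_k\alpha_k=\infty$.*

*(a) If $\sqrt k\,\alpha_k\to0$, then BIG satisfies (P) under (2) alone. In particular, (3) can be deleted from Proposition 1 when the stepsizes are nonincreasing.*

*(b) If $\{\alpha_k\}$ is nonincreasing and cyclic BIG satisfies (P) for all problems obeying (2) and all starting points, then $\sqrt k\,\alpha_k\to0$.*

*(c) Some sequence satisfying (4) violates $(S_\theta)$ for every $\theta>0$. Hence (3) cannot be deleted from Proposition 1 for general stepsizes.*

*Proof.* (a) We have $t_k=o(\sqrt k)$, so $\alpha_k(t_k+1)\to0$. Therefore

$$m\beta_m\le\tau_m\max_{k\in I_m}\alpha_k(t_k+1)\to0.$$

For $\theta=1$ this gives $B_r\le2\max_{m\in D_r}(m\beta_m)^2\to0$, which is $(S_1)$. For the last assertion, a nonincreasing square-summable sequence satisfies $k\alpha_k^2\to0$.

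(b) By Theorem 1(ii), $(S_1)$ holds. Let $k$ be large and let $2^r\le t_k<2^{r+1}$. Every window with $m\in D_r$ precedes $k$, so $\beta_m\ge\tau_m\alpha_k\ge\alpha_k/2$. Thus

$$B_r\ge2^{2r-3}\alpha_k^2\ge(t_k\alpha_k)^2/32\ge(k\alpha_k^2)^2/32,$$

and $k\alpha_k^2\to0$.

(c) Define $\alpha_k=1/r$ if $k$ is the first index with $t_k\ge2^{r-1}$, for some $r\ge1$. Define $\alpha_k=1/(k+1)$ otherwise. Then (4) holds. All steps are at most 1, so the step $1/r$ lies in the window $m=2^{r-1}+1\in D_r$. Hence $B_r\ge2^{r\theta}r^{-4}\to\infty$. □

**Corollary 2.** *(a) If $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^3<\infty$, then $(S_0)$ holds. Thus Theorem 1 contains Propositions 1 and 2.*

*(b) For $\alpha_k=\alpha_0(k+1)^{-\gamma}$ with $0<\gamma\le1$, condition $(S_\theta)$ holds if and only if $\gamma>(1+\theta)/(3+\theta)$.*

*Proof.* (a) By the Cauchy–Schwarz inequality, $\beta_m^2\le\tau_m\sum_{k\in I_m}\alpha_k^3$.

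(b) For $\gamma<1$ we have $t_k\asymp k^{1-\gamma}$ and $\beta_m\asymp m^{-\gamma/(1-\gamma)}$. Hence $B_r\asymp2^{r(1+\theta-2\gamma/(1-\gamma))}$, and $(S_\theta)$ holds exactly when this exponent is negative. For $\gamma=1$, the proof of Corollary 1(a) gives $(S_1)$. This implies $(S_\theta)$, because passing from 1 to $\theta$ multiplies $B_r$ by $2^{-r(1-\theta)}$. □

### 3.2 Necessity of the stepsize condition

The examples use three functions on the line that sum to zero but still produce a drift of constant sign over a cycle. Let $\chi\in\{1,-1\}$. For $h=1,2,3$ and $x\ge1$, put

$$\psi_h(x)=4\sqrt3\,\chi\int_1^xt^{-\theta}\,dt-\frac{2\pi h}3,\qquad\phi_h(x)=x^\theta\cos\psi_h(x).$$

For $x<1$, put $\phi_h(x)=\phi_h(1)$. Then $\phi_1+\phi_2+\phi_3=0$. Each $\phi_h$ is 8-Lipschitz, since for $x>1$

$$\phi_h'(x)=\theta x^{\theta-1}\cos\psi_h(x)-4\sqrt3\,\chi\sin\psi_h(x).$$

Given $\Lambda>0$ and a continuously differentiable $u:\mathbf R\to\mathbf R$, define

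$$f_1(x)=u(x)+\Lambda\int_0^x\phi_1,\qquad f_2(x)=\Lambda\int_0^x\phi_2,\qquad f_3(x)=\Lambda\int_0^x\phi_3.\tag{8}$$

The sum of these components is $f=u$.

**Lemma 3.** *There is an absolute constant $\bar\alpha\in(0,1/32]$ with the following property. If $x\ge2$ and $0<\Lambda\alpha\le\bar\alpha$, one cycle on (8) in the order $1,2,3$ with stepsize $\alpha$ maps $x$ to*

$$x^+=x+\chi\rho\Lambda^2\alpha^2x^\theta-\kappa\alpha u'(x)\qquad\text{for some }\rho\in[2,4],\ \kappa\in[1/2,2].$$

*The point $x^+$ depends on $u$ only through $u'(x)$.*

*Proof.* Put $\nu=\Lambda\alpha$ and first take $u=0$. The inner iterates are $y_0=x$ and $y_h=y_{h-1}-\nu\phi_h(y_{h-1})$. On $[x/2,3x/2]$ we have $|\phi_h|\le\frac32x^\theta$ and $|\phi_h''|=O(x^{-\theta})$. All implied constants in this proof are absolute.

Since $\nu\le1/32$, the inner iterates stay in this interval, and

$$y_{h-1}-x=-\nu\sum_{i<h}\phi_i(x)+O(\nu^2x^\theta).$$

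Taylor's formula and $\sum_h\phi_h=0$ give

$$y_3-x=\nu^2\sum_{1\le i<h\le3}\phi_h'(x)\phi_i(x)+O(\nu^3x^\theta).$$

The product-to-sum formulas give

$$\sum_{i<h}\cos\psi_h\cos\psi_i=-\frac34,\qquad\sum_{i<h}\sin\psi_h\cos\psi_i=-\frac{\sqrt3}4.$$

So the coefficient of $\nu^2$ is $x^\theta(3\chi-\frac34\theta x^{\theta-1})$. For small $\bar\alpha$ this proves the claim when $u=0$.

A general $u$ shifts $y_1$ by $-\alpha u'(x)$. The two remaining maps do not involve $u$, and their difference quotients lie in $[3/4,5/4]$. This gives the factor $\kappa$. □

**Proposition 4.** *Suppose that $\sum_k\alpha_k=\infty$, $\alpha_k\to0$ and $(S_\theta)$ fails. There are $\Lambda>0$, a starting point $x_0$, and a bounded function $u$ with bounded Lipschitz derivative, with the following property. The cyclic iterates on (8) with $\chi=1$ satisfy $\limsup_k|u'(x_k)|\ge1$, and $u(x_k)$ has no limit.*

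The proof is in Appendix B. The iterates follow a gentle downward slope into a region where the drift is strong. There the drift lifts them by more than they lost on the way, and the process repeats.

*Proof of Theorem 1(ii) and (iii).* It suffices to give examples on the line with at most three components. To pass to general $n$, $H$ and partition, let the components depend only on the first coordinate and add zero components.

If $\sum_k\alpha_k<\infty$, take $f=f_1=x$. Then $f(x_k)$ has a finite limit and $f'=1$.

If $\alpha_k\not\to0$, take $f_1=x$ and $f_2=x^2/2-x$. These satisfy (2) and (3), and $x_{k+1}=(1-\alpha_k)x_k+\alpha_k^2$. Property (P) would force $x_k\to0$. Then $\alpha_k^2/(1+\alpha_k)\le|x_k|+|x_{k+1}|\to0$, a contradiction.

In the remaining case, use Proposition 4. Its components satisfy (2), and they satisfy $(G_\theta)$ with $b=c=0$. □

### 3.3 Convergence of BIG with constant stepsize

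For stepsizes bounded away from zero, Solodov (1998) and Palagi and Seccia (2021) obtain approximately stationary points assuming bounded iterates. Over a prescribed horizon, that assumption is not needed.

**Proposition 5** (Complexity without a growth condition).

*(i) Assume (2) and $\Delta=f(\mathbf w^0)-\inf f<\infty$. Let $K\ge1$. With $\alpha_k=1/(2\mu\sqrt K)$ and any orders,*

$$\frac1K\sum_{k<K}\|\nabla f(\mathbf w^k)\|^2\le\frac{4\mu\Delta}{\sqrt K}+\frac{2G(\mathbf w^0)^2}K.$$

*(ii) For each $\epsilon\in(0,1/5]$ there is a problem with $n=1$, $H=3$, $M\le9$, $\Delta\le1$ and $G(x_0)\le7$ on which the cyclic method has $|f'(x_k)|=\epsilon$ for all $k\le\epsilon^{-4}/4$. This holds for every choice of stepsizes in $(0,\bar\alpha]$, including adaptive ones.*

*Proof.* (i) Write $\alpha$ for the stepsize. Let $\mathbf d^k=\nabla f(\mathbf w^k)+\mathbf e^k$ and $S=\sum_{k<K}\|\mathbf d^k\|^2$. Since $\mu\alpha\le1/2$, the descent lemma gives

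$$f(\mathbf w^{k+1})\le f(\mathbf w^k)-\frac\alpha2\|\nabla f(\mathbf w^k)\|^2-\frac\alpha4\|\mathbf d^k\|^2+\frac\alpha2\|\mathbf e^k\|^2.$$

As $G$ is $\mu$-Lipschitz, $G(\mathbf w^k)^2\le2G(\mathbf w^0)^2+2\mu^2\alpha^2kS$ for $k<K$. Lemma 2 then yields

$$\sum_{k<K}\|\mathbf e^k\|^2\le8\mu^2\alpha^2KG(\mathbf w^0)^2+4\mu^4\alpha^4K^2S=2G(\mathbf w^0)^2+S/4.$$

Summing the descent inequality and discarding the remaining negative multiple of $S$ proves (i).

(ii) Use (8) with $\theta=\Lambda=1$, $\chi=-1$, $x_0=2$ and

$$u'(x)=-\epsilon\min\{1,(\epsilon^{-1}+1-x)_+\}.$$

The bounds on $M$, $\Delta$ and $G(x_0)$ follow directly. If $x_k\le2$, then $x_{k+1}\le3$, because $|f_h'|\le4$ on $(-\infty,3]$ and $\alpha_k\le1/32$. If $x_k\ge2$, Lemma 3 gives

$$x_{k+1}\le x_k-2\alpha_k^2x_k+2\alpha_k\epsilon\le x_k+\frac{\epsilon^2}{2x_k}.$$

The last expression increases with $x_k$ on $[2,\infty)$. Hence $\bar x_k=\max\{x_k,3\}$ satisfies $\bar x_{k+1}^2\le\bar x_k^2+2\epsilon^2$. For $k\le\epsilon^{-4}/4$ we get $\bar x_k^2\le9+\epsilon^{-2}/2\le\epsilon^{-2}$, and so $u'(x_k)=-\epsilon$. □

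## 4 Discussion on the assumptions

The table compares the guarantees for (P). Every row assumes (2) and $\sum_k\alpha_k=\infty$.

| Result | Further assumption on the problem | Stepsizes |
|---|---|---|
| Proposition 1 | (3) | $\sum\alpha_k^2<\infty$ suffices |
| Proposition 2 ($L=1$) | each $f_h$ bounded below | small steps with $\sum\alpha_k^3<\infty$ suffice |
| Theorem 1 | $(G_\theta)$ | $(S_\theta)$ is necessary and sufficient |
| Corollary 1 | none | $\sqrt k\,\alpha_k\to0$ suffices, and is necessary for nonincreasing steps |

The last row covers problems outside the earlier theory. For example, let $g$ have a bounded Lipschitz gradient, and split it as a difference of convex functions:

$$f_1=g+\lambda\|\mathbf w\|^2,\qquad f_2=-\lambda\|\mathbf w\|^2,$$

with $\lambda$ large. This sum satisfies (2) but violates $(G_\theta)$ for every $\theta<1$.

Theorem 1 also admits more stepsizes under the old assumptions. Let window $m$ consist of one step $m^{-1/3}$, completed to length 1 by steps of size at most $m^{-2/3}$. Then $\beta_m\le2m^{-2/3}$, so $(S_0)$ holds, although $\sum_k\alpha_k^3=\infty$.

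Dropping the growth condition has a cost. With a variance bound, IG needs $O(\epsilon^{-3})$ cycles (Nguyen et al. 2021). Proposition 5 shows that without one the exponent is 4.

The negative results have three limits. They concern the cyclic order and $H\ge3$; we do not claim that $(S_\theta)$ is necessary for random orders. The Lipschitz constant in Proposition 4 may depend on the stepsize sequence. Proposition 5(ii) is sharp in $\epsilon$ only, and covers stepsizes up to $\bar\alpha$.

## 5 Conclusion

For nonsummable stepsizes that are $o(k^{-1/2})$, Lipschitz continuity of the component gradients is enough for the classical convergence theorem for IG and BIG. For general stepsizes and each growth exponent $\theta\in[0,1]$, the theorem holds exactly under $(S_\theta)$. This condition depends on the stepsizes through the sums of their squares over unit intervals of elapsed time.

## A Proof of Proposition 3

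**Step 1: shorter windows.** Choose an integer $p\ge0$ such that $\tau=2^{-p}$ satisfies $\mu\tau\le1/32$. In this proof, redefine

$$I_m=\{k:(m-1)\tau\le t_k<m\tau\},$$

and redefine $\tau_m,\beta_m,B_r,N_J$ accordingly. Each old window is a union of $2^p$ new ones. A sum of squares of nonnegative numbers is at most the square of their sum, so the new $B_{r+p}$ is at most $2^{p\theta}$ times the old $B_r$. Thus $N_J\to0$, (5) and Lemma 1 remain valid.

We consider only $m$ so large that $\tau/2\le\tau_m\le2\tau$, and that (7) and $\mu\alpha_k\le1$ hold on $I_m$. Put $k_m=\min I_m$ and

$$\mathbf z_m=\mathbf w^{k_m},\qquad F_m=f(\mathbf z_m),\qquad\mathbf g_m=\nabla f(\mathbf z_m),\qquad\omega_m=\tau_m\|\mathbf g_m\|,$$

$$s_m=\max_{k_m\le k\le k_{m+1}}\|\mathbf w^k-\mathbf z_m\|,\qquad q_m=\|\mathbf g_m\|^2+s_m^2,\qquad E_m=\sum_{k\in I_m}\alpha_k\|\mathbf e^k\|.$$

Below, $C$ denotes constants independent of $m$. By (7), $E_m\le2\mu\beta_m(G(\mathbf z_m)+\mu s_m)$. Hence (6) gives

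$$E_m^2\le C\beta_m^2\big((1+\|\mathbf z_m\|)^{2\theta}+q_m+(F_m)_+\big).\tag{9}$$

**Step 2: descent over a window.** For $k_m\le k\le k_{m+1}$, summing (7) gives

$$\|\mathbf w^k-\mathbf z_m+(t_k-t_{k_m})\mathbf g_m\|\le\mu\tau_ms_m+E_m\le s_m/16+E_m.$$

It follows that

$$s_m\le2(\omega_m+E_m),\tag{10}$$

and then that $\|\mathbf z_{m+1}-\mathbf z_m+\tau_m\mathbf g_m\|\le\omega_m/8+2E_m$. The descent lemma now yields

$$\tau_m(F_{m+1}-F_m)\le-\omega_m^2+\omega_m\Big(\frac{\omega_m}8+2E_m\Big)+\frac{s_m^2}{32}\le-\frac{\omega_m^2}2+9E_m^2.$$

Here we used $2\omega_mE_m\le\omega_m^2/8+8E_m^2$ and $s_m^2\le8\omega_m^2+8E_m^2$.

We also have $q_m\le C(\omega_m^2+E_m^2)$. Together with (9), this gives constants $c_1,C_1>0$ such that, for all large $m$,

$$F_{m+1}-F_m\le-4c_1q_m+C_1\beta_m^2\big((1+\|\mathbf z_m\|)^{2\theta}+q_m+(F_m)_+\big).\tag{11}$$

**Step 3: absorbing the errors.** Choose $J$ with $12C_1N_J\le c_1$. Then choose $m_0>2^{J-1}$ so large that (11) holds from $m_0$ on and

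$$C_1\sum_{m\ge m_0}\beta_m^2\le\min\{c_1,1/2\}.$$

Let $Q_m=\sum_{i=m_0}^{m-1}q_i$. For $m\ge m_0$,

$$(1+\|\mathbf z_m\|)^{2\theta}\le2(1+\|\mathbf z_{m_0}\|)^{2\theta}+2\Big(\sum_{i=m_0}^ms_i\Big)^{2\theta}.$$

Sum (11) from $m_0$ to $m-1$. By Lemma 1, the partial sums of the $s_i$ contribute at most $2c_1(1+Q_m)$. The terms $C_1\beta_i^2q_i$ contribute at most $c_1Q_m$. Therefore

$$F_m+c_1Q_m\le A+\frac12\max_{m_0\le i<m}(F_i)_+,$$

where $A=(F_{m_0})_++(1+\|\mathbf z_{m_0}\|)^{2\theta}+2c_1$. Induction gives

$$F_m+c_1Q_m\le2A\qquad\text{for all }m\ge m_0.\tag{12}$$

**Step 4: the two alternatives.** Suppose first that $Q_m$ is bounded. For $k_m\le k\le k_{m+1}$, Lipschitz continuity of $\nabla f$ gives

$$|f(\mathbf w^k)-F_m|\le Cq_m,\qquad\|\nabla f(\mathbf w^k)\|^2\le Cq_m.$$

Since $\sum_mq_m<\infty$, the sequence $F_m$ converges, and $f(\mathbf w^k)$ converges to the same limit. Moreover $\nabla f(\mathbf w^k)\to0$ and $\sum_k\alpha_k\|\nabla f(\mathbf w^k)\|^2<\infty$.

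Suppose instead that $Q_m\to\infty$. Then

$$\|\mathbf g_m\|\le\|\mathbf g_{m-1}\|+\mu s_{m-1}=O(\sqrt{Q_m}),\qquad\|\mathbf z_m\|\le\|\mathbf z_{m_0}\|+\sqrt{mQ_m}.$$

Insert these bounds, (10) and $(F_m)_+\le2A$ into (9). Since $m^\theta\beta_m^2\to0$, we get $E_m^2\le o(Q_m)+o(1)E_m^2$. Thus $E_m=o(\sqrt{Q_m})$ and $s_m=O(\sqrt{Q_m})$.

For a single step with $\mu\alpha_k\le1$, the descent lemma gives

$$f(\mathbf w^{k+1})-f(\mathbf w^k)\le\alpha_k\|\nabla f(\mathbf w^k)\|\,\|\mathbf e^k\|+\mu\alpha_k^2\|\mathbf e^k\|^2.$$

By (12), for every $k\in I_m$,

$$f(\mathbf w^k)\le F_m+(\|\mathbf g_m\|+\mu s_m)E_m+\mu E_m^2\le2A-c_1Q_m+o(Q_m).$$

Hence $f(\mathbf w^k)\to-\infty$. □

## B Proof of Proposition 4

We return to the unit windows of Sect. 2.1. The sequence $N_J\in[0,\infty]$ is nonincreasing and does not tend to zero. So there is $\delta>0$ with $N_J>\delta$ for all $J$. Set $\Lambda=(300/\delta)^{1/4}$.

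We construct

$$u(x)=V(x)-\arctan x,\qquad V(x)=\int_2^xv,$$

where $v$ is continuous and vanishes on $(-\infty,2]$.

Choose $\bar m$ such that $1/2\le\tau_m\le2$ and $\alpha_k\le\min\{1/2,\bar\alpha/\Lambda\}$ whenever $m\ge\bar m$ and $k\in I_m$. Write $k_m=\min I_m$ and $X_m=x_{k_m}$. We start from $X_{\bar m}=2$ and supply the earlier iterates in Step 5. By Lemma 3, as long as $x_k\ge2$,

$$x_{k+1}=x_k+\rho_k\Lambda^2\alpha_k^2x_k^\theta+\kappa_k\alpha_k\Big(\frac1{1+x_k^2}-v(x_k)\Big),\tag{13}$$

with $\rho_k\in[2,4]$ and $\kappa_k\in[1/2,2]$.

We define $v$ from left to right. At the start of each window, $X_m$ will be the largest iterate so far. By the last sentence of Lemma 3, we may then redefine $v$ on $(X_m,\infty)$ without changing the past. We use the following consequence of (13) repeatedly.

> (∗) If $v\le0$ on $[X_m,\infty)$, the iterates increase from index $k_m$ on. For any $Y>0$, we have $x_k>Y$ once $t_k-t_{k_m}>2Y(1+Y^2)$. This threshold does not depend on $v$.

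The construction proceeds in stages. A stage begins at a window $m_0$ whose first iterate $X=X_{m_0}$ satisfies $v(X)=V(X)=0$. The first stage has $m_0=\bar m$. Steps 1–4 describe one stage.

**Step 1: a gentle slope.** By (∗), there is $m_1>m_0$ such that $X_{m_1}\ge X+1$ for every choice of $v\le0$ on $[X,\infty)$. Choose $J\ge14$ with $2^{J-2}\ge m_1$.

Since $N_J>\delta$, there are a finite set $R\subset\{J,J+1,\dots\}$ and weights $\lambda_r>0$ such that

$$\sum_{r\in R}\lambda_r=1,\qquad W:=\sum_{r\in R}B_r\lambda_r^\theta>\delta.$$

For $\theta=1$, take a single index. For $\theta<1$, take $R$ large enough and $\lambda_r$ proportional to $B_r^{1/(1-\theta)}$.

Put $Y_r=(2^r\lambda_r)^{1/2}$ and, for $x\ge X$,

$$\sigma(x)=\min\Big\{x-X,\ \sum_{r\in R}2^{4-r}(2Y_r-x)_+\Big\}.$$

The sum is nonincreasing, 1-Lipschitz, and at most $\sum_{r\ge14}2^{5-r/2}<1$. So $\sigma$ is 1-Lipschitz, vanishes at $X$, has bounded support, and equals the sum on $[X+1,\infty)$. Also

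$$\int_X^\infty\sigma\le\sum_{r\in R}2^{5-r}Y_r^2=32.$$

During the windows $m_0\le m<m_1$ we use $v=-\sigma$ on $[X,\infty)$.

**Step 2: the ramps.** Define $\zeta>0$ by $\zeta^2W=1+\int_X^\infty\sigma$. Then $\zeta^2\le33/\delta$, so $3\zeta\le\Lambda^2$. Put $\eta_m=\zeta\beta_mY_r^\theta$ if $m\in D_r$ with $r\in R$, and $\eta_m=0$ otherwise. Then

$$\sum_m\eta_m^2=\zeta^2W=1+\int_X^\infty\sigma\le33.\tag{14}$$

At the start of each window $m\ge m_1$, set $v=T_m-\sigma$ on $[X_m,\infty)$, where

$$T_m(x)=\big(\eta_m-|x-X_m-\eta_m|\big)_+.$$

This tent vanishes outside $[X_m,X_m+2\eta_m]$ and has integral $\eta_m^2$.

**Step 3: every ramp is crossed.** We claim that, for $m\ge m_1$, all iterates of window $m$ lie in $[X_m,X_{m+1}]$ and

$$X_{m+1}\ge X_m+2\eta_m+\tfrac14\sigma(X_{m+1}).\tag{15}$$

Assume this for the windows $m_1,\dots,m-1$. If $m\in D_r$ with $r\in R$, then $m-m_1\ge2^{r-2}$. Sum (15) over the earlier windows and use that $\sigma$ is nonincreasing on $[X+1,\infty)$. This gives

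$$X_m\ge\tfrac14(m-m_1)\sigma(X_m)\ge2^{r-4}\sigma(X_m)\ge2Y_r-X_m.$$

Thus $X_m\ge Y_r$, and so

$$3\eta_m\le\Lambda^2\beta_mX_m^\theta.\tag{16}$$

Inequality (16) is trivial for the other values of $m$, where $\eta_m=0$.

If $k\in I_m$ and $x_k\ge X_m$, then (13) gives

$$x_{k+1}\ge x_k+2\Lambda^2\alpha_k^2X_m^\theta+\tfrac12\alpha_k\sigma(x_k)-2\alpha_kT_m(x_k).$$

Since $T_m(x_k)\le x_k-X_m$ and $2\alpha_k\le1$, we get $x_{k+1}\ge X_m$. So the inequality holds throughout the window. Sum it, using (16), $T_m\le\eta_m$ and $\tau_m\le2$:

$$X_{m+1}-X_m\ge6\eta_m-4\eta_m+\tfrac12\sum_{k\in I_m}\alpha_k\sigma(x_k).$$

In particular $X_{m+1}\ge X_m+2\eta_m$. Once an iterate exceeds $X_m+2\eta_m$, the following ones increase until the window ends. Hence $x_k\le X_{m+1}$ for all $k\in I_m$. It follows that $\sigma(x_k)\ge\sigma(X_{m+1})$, and $\tau_m\ge1/2$ gives (15). This proves the claim.

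By (15), the tents do not overlap and $v$ remains continuous. Only finitely many tents are nonzero. By (∗), there is a later window $m_2$ such that $X_{m_2}$ lies beyond all of them and beyond the support of $\sigma$. By (14),

$$v(X_{m_2})=0,\qquad V(X_{m_2})=1.$$

**Step 4: a steep descent.** For a parameter $\xi\ge X_{m_2}+1$, set

$$v(x)=-(1-|x-\xi|)_+\qquad\text{on }[X_{m_2},\infty).$$

By (∗), we can fix $k>k_{m_2}$ such that $x_k>X_{m_2}+1$ for every $\xi$. The map $\xi\mapsto x_k$ is continuous. It is constant for large $\xi$, because the tent is then not reached by index $k$. By the intermediate value theorem, some $\xi$ satisfies $x_k=\xi$. We choose this $\xi$, so that $u'(x_k)<-1$.

By (∗), a later window $m_3$ has $X_{m_3}\ge\xi+1$. There $v(X_{m_3})=V(X_{m_3})=0$, and the next stage begins.

**Step 5: conclusion.** Each stage advances by at least 2, so $v$ is defined on all of $\mathbf R$. It is 2-Lipschitz. By (14), $|v|\le7$ and $-32\le V\le33$. Hence $u$ is bounded, and $u'$ is bounded and Lipschitz.

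We have $x_k\to\infty$. Every stage contains an iterate with $V=0$, one with $V=1$, and one with $|u'|>1$. So $u(x_k)$ accumulates at both $-\pi/2$ and $1-\pi/2$, and $\limsup_k|u'(x_k)|\ge1$.

It remains to choose $x_0$. For any $\alpha>0$, the continuous map $x\mapsto x-\alpha f_h'(x)$ tends to $-\infty$ as $x\to-\infty$. It is unbounded above, because $u'$ is bounded and $\phi_h$ has arbitrarily large zeros. So it maps $\mathbf R$ onto $\mathbf R$. The first $k_{\bar m}$ cycles are a composition of such maps. Hence some $x_0$ leads to $X_{\bar m}=2$. □
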